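# Least-squares scaling can survive noise that destroys every eigenvector of classical scaling

Claude

*Autonomous unpublished manuscript*

## Abstract

Classical multidimensional scaling takes its coordinates from the eigenvectors of the double-centred matrix, and so do the usual repairs for its negative eigenvalues. Tsang and Pereira asked whether the least-squares solution should do the same. We answer this for $n$ independent points from a fixed distribution on $\mathbb R^r$ with finite fourth moments. The squared distances carry independent Gaussian errors with variance of order $n$, the level at which scaling breaks down.

We find the limit of the least-squares solution as $n\to\infty$. Although its dimension is unconstrained, at most $r$ of its axes have nonvanishing variance. We determine exactly when it is correlated with the true points. For every Gaussian cloud, it remains correlated over a range of noise levels at which no reweighting of the eigenvectors is. For other clouds, this advantage can be an arbitrarily large factor. Finally, for isotropic Gaussian clouds with known parameters, one eigendecomposition after a diagonal correction succeeds whenever any method can, apart from a boundary case.

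## 1 Introduction

Multidimensional scaling turns a table of dissimilarities into a configuration of points. Its classical form [14] double-centres the squared dissimilarities and reads coordinates off the eigenvectors of the resulting matrix $B$. Tsang and Pereira [15] showed that this does not minimize the least-squares error on the squared distances, and improved it by choosing new eigenvalues. They left open whether the eigenvectors should be kept.

The later corrections in [12, 13] also keep them; see [17] for a recent survey. Statistical theory has given little reason to do otherwise, since classical scaling is asymptotically normal [6] and attains minimax rates [16]. For the least-squares solution, there are risk bounds for a penalized version [18], but we know of no limit law or recovery threshold.

We show that keeping the eigenvectors can lose the entire configuration. We work with a random sample from a fixed distribution with finite fourth moments, and add independent Gaussian errors of variance $n$ to the squared distances. The diagonal of $B$ then still says something about each point's distance from the centre. It is too small to move the eigenvectors, but the error formula of [15] gives it a weight of order $n$.

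Each method we study turns out to assign a weight $m$ to the points according to this diagonal, and its success is governed by a weighted variance $\rho(m)$. Success here means a correlation with the truth that stays bounded away from zero.

- The least-squares solution converges to an explicit configuration of dimension at most $r$, together with an additive term for each point (Theorem 1).
- Some reweighting of the eigenvectors succeeds if and only if $\rho(1)>1$. Least squares succeeds if and only if $\rho(m_0)>1$, where $m_0$ solves a cubic equation (Theorem 2).
- Correcting the diagonal of $B$ lets us choose the weight. For isotropic Gaussian clouds, the best choice reaches the information-theoretic threshold (Theorem 3).
- Least squares strictly outlasts the eigenvectors for every Gaussian cloud, and by an unbounded factor over all clouds. For clouds on a sphere about their mean, the order is reversed (Theorem 4).

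The threshold for the leading eigenvector is the familiar one for spiked matrices [3]. Peterfreund and Gavish [12] found its analogue for scaling with noisy coordinates. The closest work to ours in method concerns the semidefinite relaxation for recovering signs. Montanari and Sen [8] located its threshold, and Javanmard, Montanari and Ricci-Tersenghi [5] predicted its limit by the cavity method. Our limiting equations resemble those of [5]. For a general cloud, the main difficulty is to prove that no further dimensions appear.

We borrow the reduction to bounded rank from [8], Gaussian conditioning from [4], and the use of orthogonal increments from [7]. Diagonally corrected spectral methods appear in [10], and conditioned second moments in [2, 11].

## 2 Preliminaries

Let $J=\vec1\,\vec1^T$ and $H=I-J/n$, and let $\Phi$ set the off-diagonal entries of a matrix to zero. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the Frobenius norm, and $E_n$ for an average over $i=1,\dots,n$. Limits of random quantities, including $o(1)$ terms, are in probability. "With high probability" means with probability tending to one.

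A *configuration* is an $n\times d$ matrix $Y$, for any $d$, whose rows $y_i$ sum to zero. Put $\Delta(Y)=[|y_i-y_j|^2]$. For a symmetric data matrix $D$ with zero diagonal, let

$$B=-\tfrac12HDH,\qquad L(Y)=\|D-\Delta(Y)\|^2.$$

Let $\hat Y$ minimize $L$ over all configurations. The matrices $\Delta(Y)$ form a closed convex cone, so $\hat D=\Delta(\hat Y)$ is unique and

$$\|\Delta(Y)-\hat D\|^2\le L(Y)-L(\hat Y).\tag{1}$$

An *eigenvector method* returns $Y=V\Lambda'^{1/2}$. Here the columns of $V$ are orthonormal eigenvectors of $B$ perpendicular to $\vec1$, and $\Lambda'$ is a nonnegative diagonal matrix chosen in any way at all. This covers classical scaling in every dimension and the algorithms of [15].

Throughout, $x$ is a fixed random vector in $\mathbb R^r$ with mean zero and $E|x|^4<\infty$. Its covariance $\Sigma$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_r>0$ and trace $s$. The rows of $X$ are independent copies of $x$, and

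$$D=\Delta(X)+\sqrt n\,(W-\Phi(W)).\tag{2}$$

The matrix $W$ is independent of $X$ and comes from the Gaussian orthogonal ensemble (GOE), with variance 1 off the diagonal and 2 on it. Multiplying the noise by $t$ is equivalent to dividing the points by $\sqrt t$, so we fix the noise and vary the cloud. Entries of $D$ may be negative: unlike [15], we do not assume that the data form a metric.

We measure agreement with the truth by

$$\operatorname{ov}(Y)=\frac{\|Y^TX\|^2}{\|Y\|^2\|X\|^2},\qquad \operatorname{ov}(0)=0.$$

This is the squared Procrustes correlation to within a factor $r$. A method *succeeds* if $\operatorname{ov}(Y)$ exceeds some positive constant with high probability. It *fails* if $\operatorname{ov}(Y)\to0$.

Split the noise into

$$\vec\xi=(I+J/n)^{-1/2}W\vec1/\sqrt n,\qquad N=-HWH/\sqrt n.$$

By orthogonal invariance these parts are independent, and $\vec\xi$ is standard normal. Put $h_i=|x_i|^2+\xi_i$ and $\tilde X=HX/\sqrt n$. Then

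$$\frac2nB=2\tilde X\tilde X^T+N+o(1),\qquad \max_i|b_{ii}-h_i|\to0,\tag{3}$$

with the first error in operator norm. For the second statement, $b_{ii}$ is the $i$th row mean of $D$ less half the grand mean, and $\max_i|x_i|\cdot|E_nx|\to0$.

Accordingly, let $\xi$ be standard normal and independent of $x$, and put $h=|x|^2+\xi$. A *weight* is a positive function $m=m(h)$ with $Em^2=1$ and $E(m^4+m^{-2})<\infty$. Define

$$\rho(m)=2\lambda_{\max}\big(E[m(x-\mu)(x-\mu)^T]\big),\qquad \mu=E[mx]/Em.\tag{4}$$

In particular $\rho(1)=2\lambda_1$.

## 3 Least-squares error

With $R=HXX^TH-YY^T$, the error formula of [15] reads

$$\|\Delta(X)-\Delta(Y)\|^2=2n\sum_i r_{ii}^2+2(\operatorname{tr}R)^2+4\|R\|^2.$$

We also have $\langle W,\Delta(Y)\rangle=2\sum_i|y_i|^2(W\vec1)_i-2\operatorname{tr}Y^TWY$. Expanding $L$ therefore gives, uniformly in $Y$,

$$\frac{L(Y)}{4n^2}=F_n(Y)+C_n+o(1)E_n|y|^2,$$

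where $C_n$ does not depend on $Y$ and

$$F_n(Y)=\|E_nyy^T\|^2-2\|E_nyx^T\|^2+\tfrac12E_n(|y|^2-h)^2+\tfrac12(E_n|y|^2-s)^2-\tfrac1n\operatorname{tr}Y^TNY.\tag{5}$$

With high probability $N$ has operator norm at most 3, and both subtracted terms are at most a constant times $E_n|y|^2$. Hence, with high probability,

$$F_n(Y)\ge\tfrac18E_n|y|^4-C\quad\text{for all }Y.\tag{6}$$

In particular, $E_n|\hat y|^4$ is bounded with high probability.

We now describe the limit of this problem. A *system* of dimension $d\ge0$ consists of random vectors $u,\zeta\in\mathbb R^d$ and a random scalar $v\ge0$, defined jointly with $(x,\xi)$, such that:

- $u$ and $v$ have finite fourth moments, and $Eu=0$;
- $\zeta$ is centred Gaussian and independent of $(x,\xi)$, with covariance $Q\succeq Euu^T$;
- with $g=|u|^2+v^2$, the number $q=Eg-\operatorname{tr}Q$ is nonnegative.

One should think of $u$ as a point's position along the main axes, and of $v$ as its length along a great many minor ones. Put

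$$M=Eux^T,\qquad \Psi=E\langle\zeta,u\rangle+\sqrt q\,Ev,$$

$$F=\|Q\|^2-2\|M\|^2+\tfrac12E(g-h)^2+\tfrac12(Eg-s)^2-2\Psi.\tag{7}$$

Cauchy–Schwarz gives $\Psi\le Eg$ and $\|M\|^2\le sEg$, so $F\ge\frac18Eg^2-C$. Let $F_*$ be the infimum of $F$ over systems of all dimensions.

## 4 Error bounds

We show that $\min F_n\to F_*$, starting with the lower bound.

Multiply a minimizer of $F_n$ on the right by an independent matrix with $d$ columns and independent $N(0,1/d)$ entries. Each inner product $\langle y_i,y_j\rangle$ is reproduced without bias and with variance at most $2|y_i|^2|y_j|^2/d$. Since $F_n$ is quadratic in these inner products, (6) shows that its expected increase is at most $C/d$. It therefore suffices to fix $d$ and bound $F_n$ below on the $n\times d$ configurations with $E_n|y|^4\le C$.

We use the Sudakov–Fernique inequality [1, Theorem 2.2.3]: of two Gaussian processes with the same means, the one with larger increment variances has the larger expected supremum. Condition on $X$ and $\vec\xi$. Write $Q_Y=E_nyy^T$, take independent standard normal $z_i\in\mathbb R^d$, and compare

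$$\tfrac1n\operatorname{tr}Y^TNY\qquad\text{with}\qquad2E_n\langle Q_Y^{1/2}z,y\rangle.$$

For two configurations with $P=E_nyy'^T$, the covariances of these processes are $\frac2n\|P\|^2$ and $\frac4n\langle P,Q_Y^{1/2}Q_{Y'}^{1/2}\rangle$. The second increment variance thus exceeds the first by

$$\tfrac2n\|Q_Y-Q_{Y'}\|^2+\tfrac4n\|P-Q_Y^{1/2}Q_{Y'}^{1/2}\|^2\ge0.\tag{8}$$

Substituting the second process into (5) can therefore only lower the expected minimum. Both minima concentrate, being $O(n^{-1/2})$-Lipschitz functions of standard Gaussian variables.

The empirical law of $(x_i,h_i,z_i)$ converges to the law of $(x,h,z)$ in quadratic Wasserstein distance. Given the sample, couple a uniform index $i$ to $(x,h,z)$ with mean square discrepancy $o(1)$. Then $u=y_i$, $\zeta=Q_Y^{1/2}z$, $v=0$ is a system. Its value of $F$ differs from the substituted objective by $o(1)$, uniformly over our configurations. Letting $d$ grow, we conclude the following.

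**Lemma 1.** $\min_YF_n(Y)\ge F_*-o(1)$.

For the upper bound we need systems that can be built from successive products with $N$. Let $\Omega$ be the probability space generated by $x,\xi$ and further independent standard normals $z_1,z_2,\dots$. Put $\mathcal F_j=\sigma(x,\xi,z_1,\dots,z_j)$.

Choose an orthonormal basis $e_1,e_2,\dots$ of the centred functions in $L^2(\Omega)$ such that $e_j$ is bounded and $\mathcal F_{j-1}$-measurable, and the span is dense in the centred part of $L^4$. To obtain one, list a dense family of bounded centred functions of finitely many coordinates, including infinitely many linearly independent functions of $\xi$. At step $j$, orthonormalize the first $\mathcal F_{j-1}$-measurable member not yet in the span.

Let $Z$ be the linear isometry with $Ze_j=z_j$. Call a system *adapted* if it is defined on $\Omega$ and $\zeta=Zu$ coordinatewise. An adapted system has $Q=Euu^T$ and $q=Ev^2$.

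We claim that any system can be improved to an adapted one. Represent it in law as $(u,v)=\Theta(x,\xi,\zeta,U)$ with an independent uniform variable $U$. Take $U$ and a standard normal $\eta\in\mathbb R^d$ independent of each other and of $\Omega$. Starting from $j=0$, define

$$R_j=Q-\sum_{i\le j}c_ic_i^T,\qquad \zeta^{(j)}=\sum_{i\le j}c_iz_i+R_j^{1/2}\eta,\qquad c_{j+1}=E[u^{(j)}e_{j+1}],$$

where $u^{(j)}$ is obtained by putting $\zeta^{(j)}$ into $\Theta$. Each stage is a copy of the original system.

For $i\le j+1$, the vectors $\zeta^{(j)}$ and $\zeta^{(i-1)}$ have the same conditional law given $\mathcal F_{i-1}$. Hence $E[u^{(j)}e_i]=c_i$. Bessel's inequality then gives $R_{j+1}\succeq Q-Euu^T\succeq0$, so the recursion continues.

Now take $\zeta=\sum_ic_iz_i+R_\infty^{1/2}\eta$ and the corresponding $(u,v)$. The same reasoning gives $E[ue_i]=c_i$ for all $i$. Define an adapted system by

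$$u'=E[u\mid\Omega]=\sum_ic_ie_i,\qquad g'=E[g\mid\Omega],\qquad v'=\sqrt{g'-|u'|^2}.$$

Then $\zeta=Zu'+R_\infty^{1/2}\eta$, $Q'=Q-R_\infty$ and $q'=q+\operatorname{tr}R_\infty$. By conditional Cauchy–Schwarz,

$$E\big[\langle R_\infty^{1/2}\eta,u-u'\rangle+\sqrt q\,v\;\big|\;\Omega\big]\le\sqrt{q'}\,v',$$

so $\Psi'\ge\Psi$. Also $\|Q'\|\le\|Q\|$, with equality only if $R_\infty=0$, which forces $u=u'$. Finally $E(g'-h)^2\le E(g-h)^2$, with equality only if $g=g'$. This proves the claim, in the following form.

**Lemma 2.** *For every system there is an adapted system of the same dimension, with the same $M$ and $E[g\mid x,\xi]$, such that $q'\ge q$, $\Psi'\ge\Psi$ and $F'\le F$. If $F'=F$, the two systems have the same law.*

It remains to turn an adapted system into a configuration. We first replace $v$ by ordinary coordinates. After approximating in $L^4$, suppose that $u$ and $v>0$ are bounded and $\mathcal F_\ell$-measurable.

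Let $\mathcal G$ be the closed span of the $z_j$ with $j>\ell$. For $\eta\in\mathcal G$, the product $v\eta$ is orthogonal to all $\mathcal F_\ell$-measurable functions, including $e_1,\dots,e_{\ell+1}$. Thus $T\eta=Z(v\eta)/\sqrt q$ is an isometry of $\mathcal G$ whose range is orthogonal to $z_{\ell+1}$. The variables $T^jz_{\ell+1}$, $j\ge0$, are consequently independent standard normals.

Split the first $p^2$ of them into $p$ consecutive blocks of equal length. Let $\gamma_a$ be the sum of block $a$ divided by $\sqrt p$, and put $w=v(\gamma_1,\dots,\gamma_p)/\sqrt p$. Then

$$E\langle w,Zw\rangle=(1-1/p)\sqrt q\,Ev,\qquad \|Eww^T\|^2=q^2/p,\qquad E(|w|^2-v^2)^2=2Ev^4/p.$$

For large $p$, the vector $y=(u,w)$ therefore has $E\langle y,Zy\rangle$ close to $\Psi$. In mean square, $|y|^2$ is close to $g$, and the inner product of two independent copies of $y$ is close to that of $u$. One more approximation in $L^4$ lets us assume that $y=\sum_jc_je_j$ is a finite sum.

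We next build vectors $\vec e_j,\vec z_j\in\mathbb R^n$ in turn, for the finitely many $j$ needed. Evaluate $e_j$ on each row of $(X,\vec\xi,\vec z_1,\dots,\vec z_{j-1})$. Orthogonalize the result against $\vec1,\vec e_1,\dots,\vec e_{j-1}$ and scale it to length $\sqrt n$. This gives $\vec e_j$; in a degenerate case, take any such vector determined by the past. Let $\Pi_j$ project onto the complement of $\vec1,\vec e_1,\dots,\vec e_j$, and set

$$\vec z_j=\Pi_jN\vec e_j+(I-\Pi_j)\vec\eta_j,$$

where $\vec\eta_j$ is a fresh standard normal vector.

By induction and orthogonal invariance, $\Pi_{j-1}N\Pi_{j-1}$ is conditionally a scaled GOE matrix on the range of $\Pi_{j-1}$. Hence $\vec z_j$ is standard normal and independent of the past, and $\vec e_j^TN\vec e_j/n\to0$. Completing the rows with fresh normals gives independent points of $\Omega$.

By the law of large numbers, the orthonormalizing coefficients tend to those of the identity. For $i>j$,

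$$\vec e_i^TN\vec e_j/n=\vec e_i^T\vec z_j/n\to E[e_iz_j],$$

while $E[e_iz_j]=0$ for $i\le j$. The configuration $Y=\sum_j\vec e_jc_j^T$ thus has $\frac1n\operatorname{tr}Y^TNY\to2E\langle y,Zy\rangle$. We have shown the following.

**Lemma 3.** *Fix an adapted system and $\varepsilon>0$. The pairs $(x_i,\xi_i)$ can be extended, jointly with $D$, to independent copies of the system, so that with high probability some configuration $Y$ satisfies*

$$E_n(|y|^2-g)^2+\frac1{n^2}\sum_{i,j}\big(\langle y_i,y_j\rangle-\langle u_i,u_j\rangle\big)^2+\Big|\tfrac1n\operatorname{tr}Y^TNY-2\Psi\Big|\le\varepsilon.\tag{9}$$

These estimates control every term of (5), so $F_n(Y)$ can be brought arbitrarily close to $F$. The two bounds therefore coincide, and $\min F_n\to F_*$.

## 5 The least-squares solution

Nothing so far prevents the noise from creating main axes of its own. We now show that $F_*$ is attained in dimension at most $r$. Fix $d$, and for the moment impose the extra constraint $q\ge1/2$.

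A constrained minimizer exists. Write $\zeta=Q^{1/2}z$ with $z$ standard normal. Since $v=\sqrt{g-|u|^2}$ is concave in $(u,g)$, replacing $(u,g)$ by its conditional expectation given $(x,\xi,z)$ preserves the constraints and does not increase $F$. Along a subsequence of a minimizing sequence, $Q$ converges and $(u,g)$ converges weakly in $L^4\times L^2$. By convexity, the constraints pass to the limit and $F$ is lower semicontinuous.

By Lemma 2, the minimizer has the law of an adapted system, so $Q=Euu^T$ and $q=Ev^2$. Restricting to the range of $Q$, we take $Q$ positive definite of size $k\le d$.

Hold $Q$, $q$ and $\zeta$ fixed. The concave term $-2\|M\|^2$ lies below its tangent, so $(u,g)$ also minimizes the convex functional

$$E\big[\tfrac12(g-h)^2-2\langle2Mx+\zeta,u\rangle-2\sqrt q\,v\big],$$

with $M$ frozen, subject to $Eu=0$, $Eg=\operatorname{tr}Q+q$ and $Euu^T\preceq Q$. Constant functions show that these constraints stay feasible under all small changes of their right-hand sides. Lagrange multipliers $f_0\in\mathbb R^k$, $c\in\mathbb R$ and $A\succeq0$ therefore exist. Almost surely, $(u,v)$ minimizes

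$$\tfrac12(g-h)^2+cg+u^TAu-2\langle f,u\rangle-2\sqrt q\,v,\qquad f=2Mx+\zeta+f_0.$$

The derivative in $v$ is negative at zero, so $v>0$. With $\kappa=g-h+c$, stationarity gives

$$u=(\kappa I+A)^{-1}f,\qquad v=\frac{\sqrt q}{\kappa},\qquad \kappa+h-c=|(\kappa I+A)^{-1}f|^2+\frac q{\kappa^2}.\tag{10}$$

By monotonicity the last equation has a unique positive root, which is smooth in $(f,h)$. Put $m=1/\kappa$, so that $Em^2=1$, and put $c'=Eg-s-c$.

We use two further variations. Replacing $v$ by $(1+\varepsilon)v$ changes $F$ at rate $2q(c'-Em)$. Thus $c'\ge Em$, with equality if $q>1/2$. Multiplying both $u$ and $\zeta$ by $I+\varepsilon S$, for arbitrary symmetric $S$, gives

$$2MM^T=2Q^2+c'Q+E[\kappa uu^T-u\zeta^T-\zeta u^T].\tag{11}$$

Our aim is to show that the right-hand side is positive definite.

Write $K=(\kappa I+A)^{-1}\preceq mI$, $\beta=u^TKu$ and $\tau=1+2qm^3+2\beta$. Differentiating (10) in $f$,

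$$\nabla\kappa=2Ku/\tau,\qquad 0\preceq\nabla u=K-2Kuu^TK/\tau\preceq mI.$$

Gaussian integration by parts gives $E[u\zeta^T]=E[\nabla u]Q$, and (10) gives $E[\kappa uu^T]+AQ=2MM^T+E[\zeta u^T]$. Comparing with (11),

$$A=2Q+c'I-E[\nabla u]\succeq2Q.$$

Now differentiate a second time, along a direction $e$. Since $2|Ku|^2\le2m\beta\le m\tau$,

$$\tau\kappa''=2|Ke-2\kappa'Ku|^2+(6qm^4-2|Ku|^2)\kappa'^2\ge-m\tau\kappa'^2.$$

It follows that $m''=2m^3\kappa'^2-m^2\kappa''\le3m^3\kappa'^2$. Using $\tau^2\ge16qm^3\beta$, we obtain

$$\nabla^2m\preceq\frac3{4q}\,\frac{Kuu^TK}{u^TKu},\tag{12}$$

where the right-hand side is read as zero when $u=0$. Call its expectation $\Xi$. From $Kuu^TK\preceq\beta K$, $Em\le1$ and $2Q\preceq K^{-1}$, we have

$$\Xi\preceq\frac3{4q}I\preceq\frac32I,\qquad \operatorname{tr}Q\Xi\le\frac3{8q}\le\frac34.$$

For fixed $h$, the root $\kappa$ is smallest at $f=0$, so the formulas above show that $m$ and its first two derivatives are bounded. Two integrations by parts, conditionally on $(x,\xi)$, give

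$$E[m\zeta\zeta^T]\preceq(Em)Q+Q\Xi Q.$$

The matrix inside the expectation in (11) equals $\kappa(u-m\zeta)(u-m\zeta)^T-m\zeta\zeta^T$. Therefore

$$2MM^T\succeq Q(2I-\Xi)Q\succeq\tfrac12Q^2.\tag{13}$$

As $M$ has $r$ columns, $k=\operatorname{rank}M\le r$.

We still have to remove the constraint on $q$. The covariance of $(u,x)$ is positive semidefinite, so $\operatorname{tr}Q^{-1}MM^T\le s$. With (13), this gives $\operatorname{tr}Q\le s+3/8$. On the other hand,

$$2(Eg-s)=E\kappa+c'\ge E(m^{-1}+m)\ge2.$$

Hence $q=Eg-\operatorname{tr}Q\ge5/8$, and in particular $c'=Em$.

Since $k\le r$ for every $d$, the minimizer for $d=r$ is optimal among all systems with $q\ge1/2$. Suppose that some other system had smaller $F$. By Lemma 2 we may take both to be adapted, say $(u,v)$ and $(u_1,v_1)$. Consider the adapted system with components

$$\big(\sqrt{1-\varepsilon}\,u,\ \sqrt\varepsilon\,u_1\big),\qquad \sqrt{(1-\varepsilon)v^2+\varepsilon v_1^2}.$$

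Along this path $g$, $q$, $\|M\|^2$ and $E\langle\zeta,u\rangle$ are affine in $\varepsilon$, and $\sqrt q\,v$ is concave. The term $\|Q\|^2$ is convex, being the mean square inner product of two independent copies. So $F$ is convex along the path. A small $\varepsilon$ would lower $F$ while keeping $q\ge1/2$, a contradiction.

Our minimizer thus attains $F_*$. Apply Lemma 3 to it, with $\varepsilon\to0$ sufficiently slowly. Lemma 1 and (1) then give $\|\Delta(Y)-\hat D\|=o(n)$, and (9) identifies $\Delta(Y)$. We have reached our first result.

**Theorem 1.** *In model (2), there are $0\le k\le r$, positive definite $k\times k$ matrices $Q$ and $A$, a $k\times r$ matrix $M$ of rank $k$, and $f_0\in\mathbb R^k$, $c\in\mathbb R$, $q\ge5/8$, with the following properties. For $\zeta\sim N(0,Q)$ and $f=2Mx+\zeta+f_0$, the system (10) minimizes $F$. With $m=1/\kappa$, it satisfies*

$$\begin{gathered}Eu=0,\qquad Euu^T=Q,\qquad Eux^T=M,\qquad Em^2=1,\\ A=2Q+E[mI-\nabla u],\qquad c=\operatorname{tr}Q+q-s-Em.\end{gathered}\tag{14}$$

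*The pairs $(x_i,\xi_i)$ can be extended, jointly with $D$, to independent copies of this system so that*

$$\frac1{n^2}\sum_{i,j}\big(\hat D_{ij}-|u_i-u_j|^2-v_i^2-v_j^2\big)^2\to0.$$

Double-centring shows that $k$ eigenvalues of $\hat Y\hat Y^T/n$ converge to those of $Q$, and that the rest tend to zero uniformly. Averaging the entries shows that the rest nevertheless sum to $q$ in the limit. In the same way,

$$\operatorname{ov}(\hat Y)\to\frac{\|M\|^2}{s(\operatorname{tr}Q+q)}.$$

Least squares therefore succeeds if $k\ge1$ and fails if $k=0$. Should (14) have several solutions, any one with the least value of $F$ describes the limit, by the same proof.

## 6 Breakdown points

Running the constrained minimization of Section 5 with $d=0$ produces a weight $m_0$ and a number $q_0>0$ with

$$q_0m_0^2-\frac1{m_0}=h+s-q_0+Em_0,\qquad Em_0^2=1.\tag{15}$$

Taking expectations gives $q_0=s+\frac12E(m_0+m_0^{-1})\ge s+1$. We ask when this solution is optimal in all dimensions.

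For any weight $m$ and any system, define

$$\begin{aligned}S_m&=E[(m^{-1}+Em)g]-2\Psi-2\|M\|^2\\&=E\frac{|u-m\zeta|^2+(v-m\sqrt q)^2}{m}-2\|M\|^2.\end{aligned}\tag{16}$$

The two lines agree because $\zeta$ is independent of $m$ and $Eg=\operatorname{tr}Q+q$.

The vector $p=u-m\zeta$ is centred, and $M=Ep(x-\mu)^T$. Applying Cauchy–Schwarz to each row of $M$ gives $2\|M\|^2\le\rho(m)E[|p|^2/m]$. Hence $S_m\ge0$ when $\rho(m)\le1$.

Suppose instead that $\rho(m)>1$. Let $\theta$ be a leading unit eigenvector in (4), and take $p=m\langle\theta,x-\mu\rangle$. Then

$$E[p^2/m]=\rho(m)/2<\rho(m)^2/2=2|Epx|^2.$$

The strict inequality survives if we truncate $p$ at a high level and centre it again. With a fresh standard normal $z$, set

$$u=p+tmz,\qquad \zeta=\sqrt{Ep^2+t^2}\;z,\qquad v=0.$$

This system has

$$S_m=E[p^2/m]-2|Epx|^2+\big(\sqrt{Ep^2+t^2}-t\big)^2Em,$$

which is negative for large $t$.

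**Lemma 4.** *If $\rho(m)\le1$, then $S_m\ge0$ for every system. If $\rho(m)>1$, then $S_m<0$ for some system with $v=0$.*

Let $g_0=q_0m_0^2$, and let $F_0$ be the value of the corresponding system of dimension zero. Expanding the squares in (7) about $g_0$ and using (15), we find that every system satisfies

$$F-F_0=\|Q\|^2+\tfrac12E(g-g_0)^2+\tfrac12(Eg-q_0)^2+S_{m_0}.\tag{17}$$

In dimension zero $S_{m_0}\ge0$, so this identity shows that the solution of (15) is unique.

If $\rho(m_0)\le1$, then (17) forces $Q=0$ at the minimum, so $k=0$. If $\rho(m_0)>1$, take $u,\zeta$ from Lemma 4 and form the system $(\varepsilon u,\varepsilon\zeta,\sqrt{g_0})$. The last term of (17) is then a negative multiple of $\varepsilon^2$, and the others are $O(\varepsilon^4)$. So $F_*<F_0$ and $k\ge1$.

We turn to the eigenvectors of $B$, supposing that $2\lambda_1\le1$. Let $G(z)$ be the Cauchy transform of the semicircle law, so that $z=G+1/G$ and $|G|<1$ for $\operatorname{Im}z>0$. Wigner's theorem and orthogonal invariance give $\tilde X^T(z-N)^{-1}\tilde X\to G\Sigma$. By (3) and the Woodbury formula,

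$$\operatorname{tr}\tilde X^T(z-2B/n)^{-1}\tilde X\to\sum_{a=1}^r\frac{\lambda_aG}{1-2\lambda_aG}.$$

The left-hand side is the transform of the measure that places mass $|\tilde X^T\vec v|^2$ at the eigenvalue of each $\vec v$ in an orthonormal eigenbasis. Its total mass tends to $s$, which is the mass of the limit, so these measures converge weakly.

The limit has no atoms. Indeed, terms with $2\lambda_a<1$ are bounded, and for $2\lambda_a=1$ we have

$$\Big|\frac G{1-G}\Big|^2=\frac{|G|}{|z-2|}\le\frac1{\operatorname{Im}z}.$$

The largest atom therefore tends to zero. That is, $|\tilde X^T\vec v|\to0$ uniformly over all unit eigenvectors of $B$. The overlap of an eigenvector method is a weighted average of the overlaps of its eigenvectors, so it also tends to zero.

If $2\lambda_1>1$, the leading eigenvector succeeds. This is standard [3], and is also the case $m=1$ of Theorem 3(a) below. In summary:

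**Theorem 2.** *Consider model (2).*

*(a) If $\rho(1)\le1$, every eigenvector method fails, even if its eigenvalues are chosen with knowledge of $X$. If $\rho(1)>1$, the leading eigenvector succeeds.*

*(b) Least squares succeeds if $\rho(m_0)>1$ and fails if $\rho(m_0)\le1$, where $m_0$ is the unique weight solving (15).*

## 7 Improved algorithms

Least squares arrives at the weight $m_0$ without being told anything about the cloud. If we know more, we can choose the weight ourselves. Let $m$ be a Lipschitz weight, bounded above and away from zero. Form

$$B_m=B-\frac n2H\operatorname{Diag}\big(1/m(b_{11}),\dots,1/m(b_{nn})\big)H,$$

and take its leading eigenvector among those perpendicular to $\vec1$. This costs no more than classical scaling.

Write $P=\operatorname{Diag}(1/m(h_i))$. By (3), on the complement of $\vec1$ the quadratic form of $2B_m/n$ is that of $2\tilde X\tilde X^T+N-P+o(1)$. The comparison (8), with $d=1$, bounds the largest eigenvalue of $N-P$ there by

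$$\max_{E_ny^2=1}E_n[2zy-y^2/m]+o(1)\le E_n[mz^2]+o(1)=Em+o(1).$$

If $\rho(m)>1$, Lemmas 4 and 2 supply an adapted system with $S_m<0$. With high probability, Lemma 3 turns it into a configuration with $\|Y\|^2=O(n)$ and

$$\tfrac1n\operatorname{tr}Y^T\big(2\tilde X\tilde X^T+N-P-(Em)I\big)Y\ge-S_m/2.$$

The largest eigenvalue with the signal included thus exceeds $Em$ by a constant $\delta>0$. The leading unit eigenvector must then satisfy $2|\tilde X^T\vec v|^2\ge\delta-o(1)$, and the method succeeds.

Now let $x\sim N(0,\lambda I_r)$, and put

$$w(h)=\tfrac1rE\big[|x|^2\mid h\big],\qquad \rho_*=2\sqrt{Ew^2}.$$

By symmetry $\rho(m)=2E[mw]$. Its supremum over the weights allowed above is $\rho_*$, approached by approximating a multiple of $w$ in $L^2$. We show that no method can succeed when $\rho_*<1$.

First we simplify the data. The matrix $D$ is determined by the double-centred part and the row means of $\Delta(X)+\sqrt nW$. Multiply the row means by $(I+J/n)^{-1/2}$ and subtract $(\sqrt2-1)s$ from each. With $\bar x=E_nx$, the result is $h_i+\delta_i$, where

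$$\delta_i=|\bar x|^2-2\langle x_i,\bar x\rangle+(\sqrt2-1)(E_n|x-\bar x|^2-s).$$

Given $X$, this is a Gaussian shift, and its squared length $\sum_i\delta_i^2$ is bounded in probability. By Cauchy–Schwarz, events of vanishing probability without the shift still have vanishing probability with it. It is therefore enough to rule out methods that observe

$$(h_1,\dots,h_n)\quad\text{and}\quad \frac2{\sqrt n}XX^T+W',$$

where $W'$ is an independent GOE matrix.

Given $h$, the vector $x$ is rotationally invariant, and $R=|x|^2$ has density proportional to $R^{r/2-1}e^{-V(R)}$ with $V(R)=R/(2\lambda)+(R-h)^2/2$. Under this law, integration by parts gives $E[R^{j+1}V']=(j+r/2)ER^j$. As $V'$ is increasing, Chebyshev's association inequality for the law biased by $R$ gives

$$E[R^{j+1}V']\,ER\ge ER^{j+1}\,E[RV'].$$

Thus $ER^{j+1}\le(r+2j)w\,ER^j$, a recursion that holds with equality for $N(0,wI_r)$; compare [9]. Summing the exponential series,

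$$E[e^{\langle a,x\rangle}\mid h]\le e^{w|a|^2/2}.$$

Choose $\vartheta$ with $Ew^2<\vartheta<1/4$, and let $\mathcal A$ be the event $E_n[wxx^T]\preceq\vartheta I$. It has high probability, since $E[wxx^T]=(Ew^2)I$. Condition on all the $h_i$, and let $X'$ be a conditionally independent copy of $X$. For $X'\in\mathcal A$ and any $r\times r$ matrix $\Gamma$,

$$E_X\exp\langle\Gamma,X^TX'\rangle\le\exp(n\vartheta\|\Gamma\|^2/2).$$

Fix $\alpha>2$ with $2\alpha\vartheta<1$. Averaging over $\Gamma$ with independent $N(0,2\alpha/n)$ entries gives

$$E_X\exp(\alpha\|X^TX'\|^2/n)\le(1-2\alpha\vartheta)^{-r^2/2}.\tag{18}$$

Let $\ell_X$ be the likelihood ratio of the observed matrix against pure noise, and let $E_0$ denote expectation under pure noise. Then $E_0[\ell_X\ell_{X'}]=\exp(2\|X^TX'\|^2/n)$. For any method, the matrix $\hat G=YY^T/\|Y\|^2$ has $\|\hat G\|\le1$, where we take $\hat G=0$ if $Y=0$. Still conditionally on the $h_i$, Cauchy–Schwarz and (18) give

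$$\begin{aligned}E[\langle\hat G,XX^T\rangle1_{\mathcal A}]&=E_0\big\langle\hat G,E_X[XX^T\ell_X1_{\mathcal A}]\big\rangle\\&\le\Big(E\big[\|X^TX'\|^2e^{2\|X^TX'\|^2/n}1_{\mathcal A}(X')\big]\Big)^{1/2}\le C\sqrt n.\end{aligned}$$

Since $\|X\|^2/n\to s$, the overlap tends to zero.

**Theorem 3.** *Consider model (2).*

*(a) If $m$ is a Lipschitz weight, bounded above and away from zero, and $\rho(m)>1$, then the leading centred eigenvector of $B_m$ succeeds.*

*(b) Let $x\sim N(0,\lambda I_r)$. If $\rho_*>1$, there is such a weight, depending only on $\lambda$ and $r$. If $\rho_*<1$, every method based on $D$ fails, whatever its running time.*

## 8 Example calculations

It remains to compare the criteria. Take $x$ Gaussian with $\Sigma=\operatorname{Diag}(\lambda_1,\dots,\lambda_r)$ and $\lambda_1\ge1/2$. Abbreviate $m=m_0$ and $q=q_0$, and write $x_a$ for the coordinates of $x$.

Biasing a $\chi^2_1$ variable by its size makes it $\chi^2_3$. So, for an independent standard exponential variable $\mathcal E$,

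$$E[mx_a^2]=\lambda_a(Em+\delta_a),\qquad \delta_a=Em(h+2\lambda_a\mathcal E)-Em(h).$$

As $m$ is increasing, $\delta_a\le\delta_1$ and $\rho(m)=2\lambda_1(Em+\delta_1)$. We want to show that $\delta_1>1-Em$.

From (15) and $Em^2=1$,

$$\operatorname{Cov}(m,h)\ge q\operatorname{Cov}(m,m^2)=qE[(m-1)^2(m+1)]\ge2(s+1)(1-Em).$$

Integration by parts in $\xi$ gives $\operatorname{Cov}(m,h)=Em'+\sum_a\lambda_a\delta_a\le Em'+s\delta_1$. Differentiating (15),

$$m'=\frac1{2qm+m^{-2}}\le\frac1{3q^{2/3}},\qquad (\log m')'\ge-2qm'^2\ge-\frac29.$$

Consequently

$$\delta_1=2\lambda_1Em'(h+2\lambda_1\mathcal E)\ge\frac{2\lambda_1}{1+4\lambda_1/9}Em'\ge\frac9{11}Em'>0.$$

Combining these, $2(s+1)(1-Em)\le(s+11/9)\delta_1<2(s+1)\delta_1$. Thus $\rho(m_0)>\rho(1)$ whenever $\lambda_1\ge1/2$.

The quantity $\rho(m_0)$ also varies continuously when the cloud is rescaled. By (17), $g_0$ minimizes half the squared distance to $h$, in the norm $(Eg^2+(Eg)^2)^{1/2}$, plus the fixed convex functional $-2\sqrt{Eg}\,E\sqrt g$. Such a minimizer is a Lipschitz function of $h$, and $m_0=\sqrt{g_0/Eg_0}$. Hence $\rho(m_0)>1$ persists on an interval of values of $\lambda_1$ below $1/2$.

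The gap can be far larger. Fix any $s>0$. On the line, let $x=\pm a$ with probability $s/(2a^2)$ each, and let $x=0$ otherwise. Since $q_0\ge s+1$, equation (15) shows that either $m_0\le1/2$ or $q_0m_0^2\le2+|h|$. So $1\le1/4+(3+s)/q_0$, which bounds $q_0$ independently of $a$. The same equation gives $q_0m_0^2\ge h-q_0$. Therefore

$$\rho(m_0)=2s\,E[m_0\mid x\ne0]\to\infty\quad\text{as }a\to\infty,$$

while $\rho(1)=2s$ stays fixed.

At the other extreme, suppose that $|x|$ is constant. Then $h$ is independent of $x$ and $m_0$ is not constant, so $\rho(m_0)=\rho(1)Em_0<\rho(1)$. Here least squares gives weight to a diagonal that carries only noise. By (15), the factor $Em_0$ does not depend on the radius.

**Theorem 4.** *Consider model (2).*

*(a) Let $x\sim N(0,\lambda\Sigma_0)$, where $\Sigma_0$ is any positive definite matrix with largest eigenvalue 1. There is $\lambda_0<1/2$ such that least squares succeeds for all $\lambda>\lambda_0$. Every eigenvector method fails for $\lambda\le1/2$.*

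*(b) For every $s>0$, however small, there is a distribution on the line with variance $s$ for which least squares succeeds. Every eigenvector method fails for $s\le1/2$.*

*(c) If $|x|$ is constant, there is an interval of rescalings of $x$ for which classical scaling in one dimension succeeds and least squares fails.*

To gauge the gain from the corrected algorithm, bound $Ew^2$ below using the best linear predictor of $|x|^2/r$ from $h$. For $x\sim N(0,\lambda I_r)$ this gives

$$\rho_*^2\ge4\lambda^2+\frac{16\lambda^4}{1+2r\lambda^2}.$$

The right-hand side exceeds 1 when $\lambda^2>1/6$ on the line, and when $\lambda^2>1/\sqrt{32}$ in the plane. The eigenvectors of $B$ require $\lambda^2>1/4$. At the same computational cost, the correction therefore tolerates at least 50% more noise variance on the line and at least 41% more in the plane.

Our proofs rely on the errors being Gaussian with a common variance. Whether the same limits hold for other errors, and what the best possible threshold is for anisotropic clouds, remain open.

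## References

[1] R. J. Adler and J. E. Taylor. *Random Fields and Geometry*. Springer, 2007.

[2] J. Banks, C. Moore, R. Vershynin, N. Verzelen and J. Xu. Information-theoretic bounds and phase transitions in clustering, sparse PCA, and submatrix localization. *IEEE Trans. Inform. Theory* 64, 2018.

[3] F. Benaych-Georges and R. R. Nadakuditi. The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices. *Adv. Math.* 227, 2011.

[4] E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Comm. Math. Phys.* 325, 2014.

[5] A. Javanmard, A. Montanari and F. Ricci-Tersenghi. Phase transitions in semidefinite relaxations. *Proc. Natl. Acad. Sci. USA* 113, 2016.

[6] G. Li, M. Tang, N. Charon and C. E. Priebe. Central limit theorems for classical multidimensional scaling. *Electron. J. Stat.* 14, 2020.

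[7] A. Montanari. Optimization of the Sherrington–Kirkpatrick Hamiltonian. *FOCS*, 2019.

[8] A. Montanari and S. Sen. Semidefinite programs on sparse random graphs and their application to community detection. *STOC*, 2016.

[9] P. Nayar and K. Oleszkiewicz. Khinchine type inequalities with optimal constants via ultra log-concavity. *Positivity* 16, 2012.

[10] A. Pak, J. Ko and F. Krzakala. Optimal algorithms for the inhomogeneous spiked Wigner model. *NeurIPS*, 2023.

[11] A. Perry, A. S. Wein, A. S. Bandeira and A. Moitra. Optimality and sub-optimality of PCA I: Spiked random matrix models. *Ann. Statist.* 46, 2018.

[12] E. Peterfreund and M. Gavish. Multidimensional scaling of noisy high dimensional data. *Appl. Comput. Harmon. Anal.* 51, 2021.

[13] R. Sonthalia, G. Van Buskirk, B. Raichel and A. C. Gilbert. How can classical multidimensional scaling go wrong? *NeurIPS*, 2021.

[14] W. S. Torgerson. Multidimensional scaling: I. Theory and method. *Psychometrika* 17, 1952.

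[15] J. Tsang and R. Pereira. Taking all positive eigenvectors is suboptimal in classical multidimensional scaling. arXiv:1402.2703, 2014.

[16] S. Vishwanath and E. Arias-Castro. Minimax optimality of classical scaling under general noise conditions. arXiv preprint, 2025.

[17] Y. Zeng, A. G. Zhang, H. Chen and Q. Sun. Classical multidimensional scaling with noisy data. arXiv:2612.26802, 2026.

[18] L. Zhang, G. Wahba and M. Yuan. Distance shrinkage and Euclidean embedding via regularized kernel estimation. *J. R. Stat. Soc. Ser. B* 78, 2016.
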